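# Clusters of Arbitrary Size Need a Larger Spectral Gap to Be Identified

Claude

*Autonomous unpublished manuscript*

**Abstract.** Graph clustering algorithms are often analysed under a lower bound on the gap $\Upsilon=\lambda_{k+1}/\rho(k)$. Manghiuc (SIROCCO 2021) gave a distributed algorithm for regular networks that approximates every optimal cluster, whatever its size, when $\Upsilon=\omega(k^4\log^3 n)$. Such a guarantee is possible only to the extent that all optimal partitions agree, cluster by cluster.

We study this agreement on connected regular graphs and show that arbitrary sizes require a strictly larger gap than balanced ones. If cluster sizes differ by a bounded factor, the critical gap is $2$: above it, any optimal partition keeps together a constant fraction of every optimal cluster. For arbitrary sizes this fails at every gap below $5/2$. Above gap $4$ the worst-case fraction is exactly $1-2/\Upsilon$, so the critical gap for arbitrary sizes lies in $[5/2,4]$. We also show that the best expected per-cluster error achievable with unrestricted resources is $(1+o(1))/\Upsilon$ as $\Upsilon\to\infty$, and that the size threshold for perfect recovery is $(1/2+o(1))\Upsilon$.

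**Keywords:** Distributed computing · Graph clustering · Lower bounds

## 1 Introduction

Graph clustering asks for a division of a network into parts that are sparsely connected to one another. In the distributed version, the nodes communicate with their neighbours and each node finally outputs a label. Most nodes of a cluster should output the same label, and different clusters should use different labels. Several distributed algorithms achieve this for clusters of comparable size, with a bound on the total number of errors [3,15]. Manghiuc [9] removed the restriction on the sizes and bounded the error in each cluster separately.

We ask how far guarantees of this kind can be improved. An algorithm sees only the network, so a guarantee about optimal clusters must hold for every optimal partition of that network. We construct networks with several optimal partitions that are far apart. The resulting lower bounds hold for any number of rounds, any message size and any amount of local computation.

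**Structure of Clusters.** Throughout, a *network* is a simple, connected, $d$-regular graph $G=(V,E)$ on $n$ nodes, and $2\le k<n$. The conductance of a nonempty set $S$ and the $k$-way expansion of $G$ are

$$\phi_G(S)\triangleq\frac{|\partial S|}{d|S|},\qquad \rho(k)\triangleq\min_{\text{partitions }S_1,\dots,S_k}\ \max_i\ \phi_G(S_i),$$

where $\partial S$ is the set of edges leaving $S$. A partition attaining the minimum is *optimal*. Let $\lambda_1\le\dots\le\lambda_n$ be the eigenvalues of the normalised Laplacian $\mathcal L_G$. Following [9,12], the *gap* of $G$ is

$$\Upsilon_G(k)\triangleq\lambda_{k+1}/\rho(k).$$

When $\Upsilon_G(k)=\omega(k^4\log^3n)$, the algorithm of [9] labels every cluster of at most $\log n$ nodes perfectly. With probability at least $0.9$, it also mislabels only $o(|S|)$ nodes of each larger cluster $S$.

Since $\rho(k+1)\ge\lambda_{k+1}/2$ [6], any gap above $2$ means that $k+1$ clusters are strictly worse than $k$. One might therefore expect $2$ to be the point at which clusters become identifiable. To test this, define the *overlap* of partitions $\{S_i\}$ and $\{A_j\}$ as

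$$\min_i\ \max_j\ \frac{|S_i\cap A_j|}{|S_i|}.$$

Let $\mathrm{ov}(\Upsilon,\beta)$ be the infimum of the overlap over all $k$, all networks with $\Upsilon_G(k)\ge\Upsilon$, and all pairs of optimal partitions whose $2k$ cluster sizes are within a factor $\beta$ of each other. The case $\beta=\infty$ corresponds to arbitrary sizes.

**Our Results.** The threshold $2$ is correct for balanced clusters and wrong for clusters of arbitrary size.

**Theorem 1 (Main Result).** *The following statements hold.*

1. *If $\Upsilon<2$, then $\mathrm{ov}(\Upsilon,\beta)=0$ for every $\beta>1$.*
2. *If $2<\Upsilon<5/2$ and $3\le\beta<\infty$, then*
$$\frac{(\Upsilon-1)(\Upsilon-2)}{\Upsilon^2}\cdot\frac1\beta\ \le\ \mathrm{ov}(\Upsilon,\beta)\ \le\ \frac1{2\beta}.$$
*In particular, $\mathrm{ov}(\Upsilon,\infty)=0$. The lower bound holds for all $\Upsilon>2$ and $\beta\ge1$.*
3. *If $\Upsilon>4$, then $\mathrm{ov}(\Upsilon,\beta)=1-2/\Upsilon$ for every $3\le\beta\le\infty$.*

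In the example behind the second statement, the cluster that is lost is the largest one. It contains about a fifth of the network, and all other clusters have equal size. A second optimal partition breaks it into $k-1$ small pieces and has its own large cluster on a disjoint set of nodes. We do not determine the exact critical gap for arbitrary sizes; Theorem 1 places it in $[5/2,4]$.

An algorithm need not output an optimal partition, so we also consider arbitrary labellings. An *assignment* gives distinct labels to the $k$ clusters. The *error* of a cluster is the fraction of its nodes that do not carry its assigned label. A random labelling has *error at most $\varepsilon$* if, for each optimal partition, there is an assignment under which every cluster has expected error at most $\varepsilon$. The assignment may depend on the outcome of the labelling. Let $\mathrm{err}(\Upsilon)$ be the infimum of the $\varepsilon$ for which such a labelling exists whenever $\Upsilon_G(k)\ge\Upsilon$.

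**Theorem 2.** *For every $\Upsilon>2$ it holds that $\mathrm{err}(\Upsilon)\ge 1/(\Upsilon-1)$. For every $\Upsilon\ge64$ it holds that $\mathrm{err}(\Upsilon)\le1/(\Upsilon-7\sqrt\Upsilon)$.*

Thus the best possible error is asymptotically half of the worst-case error $2/\Upsilon$ of an optimal partition. The lower bound also holds with probability close to $1$ (Lemma 8). Hence no gap assumption below $3$ allows an algorithm to label a majority of every cluster correctly. Our last result concerns perfect recovery.

**Theorem 3.** *If $\Upsilon_G(k)>4$, then every optimal cluster with fewer than $\Upsilon_G(k)/2-1$ nodes occurs in all optimal partitions. On the other hand, there are networks with $\Upsilon_G(2)\to\infty$ that have two different optimal partitions, all of whose clusters have at most $(1/2+o(1))\Upsilon_G(2)$ nodes.*

The positive statements above are information-theoretic. They can be realised by collecting the whole network at every node, which takes $O(k\log n/\lambda_{k+1})$ rounds by the diameter bound of [11]. We make no claim about short messages or efficient local computation.

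**Related Work.** The closest result is due to Sinop [14]. He observed that a large constant gap makes all near-optimal partitions $O(1/\Upsilon)$-close in every cluster, with no restriction on sizes, so that sufficiently small clusters are preserved exactly. He also gave a polynomial-time algorithm with per-cluster error $O(1/\sqrt\Upsilon)$. The sufficiency of some constant gap and the order $1/\Upsilon$ are therefore known. To our knowledge, the sharp constants above and the separation between balanced and arbitrary sizes are new.

Meilă [10] proved spectral uniqueness bounds for clusterings of small normalised cut. Sun, Zhang and Zhou [16] compare near-optimal families of disjoint sets under a gap between consecutive expansion constants. Peng, Sun and Zanetti [12] gave per-cluster guarantees for spectral clustering under a gap polynomial in $k$. Macgregor and Sun [8] bounded its total error under a large constant gap for almost-balanced clusters, and Macgregor [7] asked whether that guarantee extends to arbitrary sizes. Kapralov and Kochetkova [5] explain how small clusters distort the random-walk collision statistics of a large one, and design an algorithm that avoids this. The obstruction we find does not depend on the method.

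We use two known ideas. Our estimates of the Laplacian split each edge unevenly between its endpoints, in the spirit of the Anderson–Morley bound [2]. Our labelling uses trimming and flows, as in cut improvement [1] and expander decomposition [13].

**Notation.** For the positive results, fix $\Upsilon>2$ and give each edge the capacity $\Upsilon/(d\lambda_{k+1})$. Let $c(X,Y)$ be the total capacity between disjoint sets $X$ and $Y$, and let $c(X)\triangleq c(X,V\setminus X)$. A partition into $k$ nonempty sets is *good* if $c(S_i)\le|S_i|$ for all $i$. If $\Upsilon_G(k)\ge\Upsilon$, then every optimal partition is good. The quadratic form

$$\mathcal E(f)\triangleq\frac{\Upsilon}{d\lambda_{k+1}}\sum_{\{u,v\}\in E}(f(u)-f(v))^2$$

has $(k+1)$-th smallest eigenvalue $\Upsilon$. By the Courant–Fischer theorem,

$$\text{if }\mathcal E(f)\le\mu\|f\|^2\text{ on a subspace of dimension }k+1,\text{ then }\Upsilon\le\mu.\tag{1}$$

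We write $\mathbf 1_X$ for the indicator vector of $X$, and $[m]$ for $\{1,\dots,m\}$.

## 2 Description of the Constructions

We describe our examples by small weighted graphs, whose vertices will later be replaced by expanders.

**Templates:** A *template* is a finite set of *blocks* with rational masses $\nu_b>0$ and symmetric rational weights $\omega_{bb'}\ge0$. Weights that are not specified are zero. Its eigenvalues, listed in increasing order, are those of the operator

$$f\ \mapsto\ \Big(\frac1{\nu_b}\sum_{b'}\omega_{bb'}(f_b-f_{b'})\Big)_b.$$

The *ratio* of a nonempty set of blocks is the weight leaving it divided by its mass. A partition into $k$ sets of ratio at most $1$ is *feasible*.

A template is *$k$-tight* if it has a feasible partition and $k-1$ blocks, called *terminals*, with two properties:

- every connected component contains a terminal;
- every nonempty set of non-terminals has ratio at least $1$.

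Any $k$-partition has a part without a terminal, so no partition does better than a feasible one.

**The Shattering Template:** This is our main example. Let $m\ge2$ and $k=2m+1$. For each $j\in[m]$ take six blocks:

| Block | $P_j$ | $X_j$ | $H_j$ | $Y_j$ | $Q_j$ | $K_j$ |
|---|---|---|---|---|---|---|
| Mass | 1 | 4 | 6 | 4 | 1 | 9 |

The pairs $X_jH_j$ and $H_jY_j$ have weight $5$. The pairs $P_iX_j$ and $Q_iY_j$ have weight $5/m$ for all $i,j\in[m]$. The terminals are the $H_j$ and the $K_j$. We compare the partitions

$$\begin{aligned}\mathcal S&:\quad S_0=\{P_j,X_j: j\in[m]\},&&\{H_j,Y_j\},\ \{K_j,Q_j\}\quad(j\in[m]),\\ \mathcal A&:\quad A_0=\{Q_j,Y_j: j\in[m]\},&&\{H_j,X_j\},\ \{K_j,P_j\}\quad(j\in[m]).\end{aligned}$$

A single block $X_j$ has ratio $5/2$, so it looks like the fringe of a small cluster centred at $H_j$. When all the $X_j$ are taken together with the $P_j$, half of their boundary becomes internal, and they form a cluster of their own. Thus a large cluster can be assembled from the fringes of many small ones. Each $H_j$ has ratio $5/3$ on its own and needs one of its two fringes, so $S_0$ and $A_0$ cannot both be used.

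**The Balanced Template:** Let $m\ge2$ and $k=m+3$. Take blocks $C,C'$ of mass $1$. For each $j\in[m]$, take $X_j,Y_j$ of mass $1/m$ and $K_j$ of mass $1-1/m$. Within each of the groups $\{C,X_1,\dots,X_m\}$ and $\{C',Y_1,\dots,Y_m\}$, set $\omega_{bb'}=\nu_b\nu_{b'}$. The terminals are $C$, $C'$ and the $K_j$. One partition consists of $\{X_1,\dots,X_m\}$, $\{C\}$, $\{C'\}$ and the pairs $\{K_j,Y_j\}$. The other is obtained by exchanging $X$ and $Y$.

**The Path Template:** Let $\mu>4$ be rational and $k=2$. Take blocks $H,X,C$ of masses $\mu-2$, $2$, $\mu$, with $\omega_{HX}=\mu-2$ and $\omega_{XC}=\mu$. The terminal is $X$. The two partitions are $\{H,X\},\{C\}$ and $\{H\},\{X,C\}$.

**The Pendant Template:** Let $\mu>2$ be rational, $x=1/(\mu-1)$, $r=m^2$ and $k=r+rm+2$. The template consists of:

- $r$ isolated *cores* of mass $1-x$;
- $rm$ pairs, each formed by an *anchor* of mass $1/m$ and a *pendant* of mass $x/m$, joined with weight $1/m$;
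- two blocks $D,D'$ of mass $1$, joined with weight $1$.

The terminals are the cores, the anchors and $D$. A *grouping* gives $m$ pendants to each core, using every pendant once. The remaining blocks are singletons.

**The Flow Labelling:** The upper bound in Theorem 2 comes from the following procedure. It removes from each cluster the nodes that are weakly attached to it, and then shares them out according to a flow.

> **Algorithm 1.** `FlowLabelling`$(G,k,\Upsilon)$
>
> **Require:** $\Upsilon_G(k)\ge\Upsilon\ge64$.
>
> 1. Fix an optimal partition $C_1,\dots,C_k$. Set $\gamma=2/\sqrt\Upsilon$ and $\theta=\Upsilon-7\sqrt\Upsilon$.
> 2. For each $j$, choose $Z_j\subseteq C_j$ with $|Z_j|\le\gamma|C_j|$ to minimise $c(C_j\setminus Z_j)-\theta|Z_j|$. Give label $j$ to $W_j=C_j\setminus Z_j$.
> 3. Let $Z=\bigcup_jZ_j$. Within the edge capacities, route $\theta$ units from every node of $Z$ along paths that stop at their first node outside $Z$.
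> 4. Give $u\in Z$ label $j$ with probability equal to the fraction of its flow that ends in $W_j$.

## 3 Analysis of the Constructions

Subsection 3.1 turns templates into networks, and Subsects. 3.2 and 3.3 analyse the four templates. Subsection 3.4 proves the lower bounds on the overlap. Subsection 3.5 analyses Algorithm 1. The three theorems are deduced in Subsect. 3.6.

### 3.1 From Templates to Networks

We replace each block by an expander that is too well connected to be worth cutting. Feasible partitions then become exactly optimal.

**Lemma 4.** *Consider a $k$-tight template whose $(k+1)$-th eigenvalue is $\mu$, and let $\varepsilon>0$. For some $d$ there are arbitrarily large $d$-regular networks $G$, with $V$ divided into sets $V_b$, such that:*

1. *the numbers $|V_b|/\nu_b$ are within a factor $1+\varepsilon$ of each other;*
2. *every feasible partition of the blocks gives an optimal partition of $G$;*
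3. *$\Upsilon_G(k)\ge\mu-\varepsilon$.*

*Proof.* Add a path with edges of small rational weight $\eta$ through the terminals, and increase the mass of each terminal by $2\eta$. The template is now connected. Feasible partitions remain feasible, and the ratios of sets of non-terminals are unchanged. For small $\eta$, masses change by a factor of at most $1+\varepsilon$, and the new $(k+1)$-th eigenvalue $\mu'$ is at least $\mu-\varepsilon$. Multiply all masses and weights by a common factor to make them integers.

Let $M=2\prod_b\nu_b$, let $N$ be large, and take $|V_b|=N\nu_b$. Join $V_b$ and $V_{b'}$ by a simple biregular bipartite graph with $NM\omega_{bb'}$ edges. Every node of $V_b$ then has the even degree $\delta_b=M\sum_{b'}\omega_{bb'}/\nu_b$. Put $\Delta=\max_b\delta_b$ and $g=2(\Delta+M)$.

By Friedman's theorem [4], for each even $s\ge4$ and every sufficiently large order there is a simple $s$-regular graph with second adjacency eigenvalue at most $2\sqrt{s-1}+1$. So, for a sufficiently large even $d$, we can place on each $V_b$ a $(d-\delta_b)$-regular graph whose combinatorial Laplacian has second eigenvalue at least $g$. The resulting graph $G$ is simple, connected and $d$-regular.

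The vectors that are constant on each $V_b$ form an invariant subspace of $d\mathcal L_G$. On it, the eigenvalues are $M$ times those of the template, and they are at most $2\Delta<g$. On the orthogonal complement, the edges inside the blocks already give Rayleigh quotient at least $g$. Hence $\lambda_{k+1}=M\mu'/d$.

A feasible partition has all conductances at most $M/d$, so it remains to prove that $\rho(k)\ge M/d$. Suppose that a partition $U_1,\dots,U_k$ has $|\partial U_i|<M|U_i|$ for all $i$. Let $\widehat U_i$ be the union of those $V_b$ of which $U_i$ contains more than half, and let $z_i=|U_i\triangle\widehat U_i|$. The set $U_i$ cuts at least $gz_i/2$ edges inside the blocks, and at least $|\partial\widehat U_i|-\Delta z_i$ edges between them. Therefore

$$0>|\partial U_i|-M|U_i|\ \ge\ |\partial\widehat U_i|-M|\widehat U_i|+(g/2-\Delta-M)z_i=|\partial\widehat U_i|-M|\widehat U_i|.$$

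So the $\widehat U_i$ are $k$ disjoint nonempty sets of blocks, each of ratio less than $1$. Each must contain a terminal, but there are only $k-1$ terminals. □

### 3.2 Analysis of the Shattering Template

The point to check is that the two competing large clusters do not create an additional small eigenvalue.

**Lemma 5.** *The shattering template is $k$-tight, the partitions $\mathcal S$ and $\mathcal A$ are feasible, and the $(k+1)$-th eigenvalue is $5/2$.*

*Proof.* The sets $S_0$, $\{H_j,Y_j\}$ and $\{K_j,Q_j\}$ have masses $5m$, $10$, $10$ and boundary weights $5m$, $10$, $5$. So $\mathcal S$ is feasible, and by symmetry so is $\mathcal A$.

A set consisting of $\alpha m$ blocks $P_i$ and $\xi m$ blocks $X_j$ has mass $m(\alpha+4\xi)$. Its boundary weight is at least

$$5m\big(\xi+\alpha(1-\xi)\big)\ge5m\max\{\alpha,\xi\}\ge m(\alpha+4\xi).$$

The same holds for the $Q_i$ and $Y_j$, and there is no weight between the two sides. Every component contains a terminal, so the template is $k$-tight.

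The blocks $K_j$ give $m$ zero eigenvalues. Split the functions on the other five layers into *global* ones, which do not depend on $j$, and *local* ones, which sum to zero on each layer. Split both classes further according to their parity under the reflection $P\leftrightarrow Q$, $X\leftrightarrow Y$. All four subspaces are invariant.

On local functions the complete bipartite weights contribute only diagonal terms. Thus the layers $P$ and $Q$ decouple and give the eigenvalue $5$ with multiplicity $2(m-1)$. What remains is described by the matrices

$$\underbrace{\begin{pmatrix}5&-5&0\\-\frac54&\frac52&-\frac54\\0&-\frac53&\frac53\end{pmatrix}}_{\text{global even: }(P,X,H)}\qquad\underbrace{\begin{pmatrix}5&-5\\-\frac54&\frac52\end{pmatrix}}_{\text{global odd: }(P,X)}\qquad\underbrace{\begin{pmatrix}\frac52&-\frac54\\-\frac53&\frac53\end{pmatrix}}_{\text{local even: }(X,H)}\qquad\underbrace{\begin{pmatrix}\frac52\end{pmatrix}}_{\text{local odd: }X}.$$

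Their eigenvalues are as follows.

| Subspace | Copies | Below $5/2$ | At least $5/2$ |
|---|---|---|---|
| global even | $1$ | $0$ | $\frac52,\ \frac{20}3$ |
| global odd | $1$ | $\frac54(3-\sqrt5)$ | $\frac54(3+\sqrt5)$ |
| local even | $m-1$ | $\frac5{12}(5-\sqrt{13})$ | $\frac5{12}(5+\sqrt{13})$ |
| local odd | $m-1$ | none | $\frac52$ |

Exactly $m+2+(m-1)=k$ eigenvalues lie below $5/2$, and the next one equals $5/2$. □

*Remark 6.* The sets $\{K_j,Q_j\}$ are not internally connected, but the separation from gap $2$ does not depend on this. Keep only $X_j,H_j,Y_j$, now with masses $5,7,5$, and keep the weights $5$ between them. Add weight $7/m$ between every two $X$-blocks and between every two $Y$-blocks. This template is $k$-tight for $k=m+1$, and every cluster of the two partitions is connected. The global eigenvalues are $0$, $1$ and $17/7$. The local odd eigenvalue is $12/5$, and the two local even eigenvalues lie on either side of it. So the large cluster is still shattered, with $(k+1)$-th eigenvalue $12/5$.

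### 3.3 Analysis of the Remaining Templates

**Lemma 7.** *The balanced, path and pendant templates are $k$-tight, and the partitions described in Sect. 2 are feasible. Their $(k+1)$-th eigenvalues are $2$, $\mu$ and $\mu$, respectively.*

*Proof.* In all three templates every component contains a terminal.

In the balanced template, every cluster has mass $1$. Its boundary weight is either $1$ or at most $2/m$. Each non-terminal sends weight equal to its mass to $C$ or $C'$, which gives tightness. Each of the two groups has total mass $2$, so its eigenvalues are $0$ once and $2$ with multiplicity $m$. Altogether there are $k-1$ zeros, followed by $2m$ eigenvalues equal to $2$.

In the path template, the sets $\{H\}$, $\{C\}$, $\{H,C\}$ and $\{H,X\}$ have ratio $1$, and $\{X,C\}$ has smaller ratio. The vector $(1,1-\mu,1)$ has eigenvalue $\mu$, and the trace is $\mu+1$. So the eigenvalues are $0,1,\mu$.

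In the pendant template, every cluster of a grouping has ratio $1$. The non-terminals are pairwise non-adjacent and have ratio $\mu-1$ or $1$. A core has eigenvalue $0$, an anchor with its pendant has eigenvalues $0$ and $1+1/x=\mu$, and the pair $D,D'$ has eigenvalues $0$ and $2$. Exactly $k$ of these lie below $\mu$. □

A network built from the pendant template does not reveal which pendants belong to which core. The next lemma shows that almost all pendant nodes are therefore mislabelled.

**Lemma 8.** *For all $\Upsilon>2$ and $\varepsilon\in(0,1)$ there are $k$ and a network with $\Upsilon_G(k)\ge\Upsilon$ that has the following property. For every random labelling there are an optimal partition and a nonempty set of its clusters such that, with probability at least $1-\varepsilon$, every assignment has average error at least $(1-\varepsilon)/(\Upsilon-1)$ on these clusters.*

*Proof.* Apply Lemma 4 to the pendant template with $m$ large and $\mu$ slightly above $\Upsilon$. We may ensure that $\Upsilon_G(k)\ge\Upsilon$, and that the pendants make up at least a $(1-\varepsilon/2)/(\Upsilon-1)$ fraction of each of the $r$ clusters containing a core. All pendants have the same size, because the proof of Lemma 4 perturbs only the masses of terminals.

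Fix a labelling and choose a grouping uniformly at random. Let $h(\ell)$ be the fraction of all pendant nodes with label $\ell$. Let $h_t(\ell)$ be the corresponding fraction among the pendants given to core $t$. These pendants are $m$ samples without replacement, and distinct samples are non-positively correlated. Hence

$$\mathbb E\big[h_t(\ell)^2\big]\le h(\ell)/m+h(\ell)^2.$$

Call $\ell$ *popular* if $h(\ell)\ge1/m$. Summing over the other labels and using Jensen's inequality gives

$$\mathbb E\Big[\max_{\ell\text{ not popular}}h_t(\ell)\Big]\le\sqrt{2/m}.$$

There are at most $m$ popular labels, and an assignment $\pi$ uses each at most once. As $r=m^2$, the quantity $\zeta=\max_\pi\frac1r\sum_th_t(\pi(t))$ satisfies $\mathbb E[\zeta]\le1/m+\sqrt{2/m}$.

This bound also holds when the labelling is random and independent of the grouping. For large $m$, Markov's inequality gives $\Pr[\zeta>\varepsilon/2]\le\varepsilon$. So some fixed grouping satisfies the same inequality over the labelling alone. When $\zeta\le\varepsilon/2$, the average error on the $r$ clusters is at least $(1-\varepsilon/2)^2/(\Upsilon-1)$. □

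### 3.4 Comparing Two Partitions

We now show that any set of low conductance contains a definite fraction of some cluster, however different their sizes are. Define

$$\tau(\Upsilon)\triangleq\begin{cases}(\Upsilon-1)(\Upsilon-2)/\Upsilon^2&\text{if }2<\Upsilon\le4,\\[2pt]1-2/\Upsilon&\text{if }\Upsilon>4.\end{cases}$$

The proof applies (1) in two ways. We obtain $k+1$ sets either by splitting one cluster, or by building one new set out of pieces of many clusters.

**Lemma 9.** *Let $S_1,\dots,S_k$ be a good partition, and let $A\ne\emptyset$ satisfy $c(A)\le|A|$. Then $|A\cap S_i|\ge\tau(\Upsilon)|S_i|$ for some $i$.*

*Proof.* Let $X_i=S_i\cap A$ and $R_i=S_i\setminus A$, and define

$$t_i=\frac{|X_i|}{|S_i|},\qquad w_i=\frac{c(X_i,R_i)}{|S_i|},\qquad a_i=\frac{c(X_i,V\setminus S_i)}{|S_i|}.$$

Since the partition is good, $c(R_i,V\setminus S_i)\le(1-a_i)|S_i|$.

Suppose that the lemma fails. As $\tau$ is left-continuous, there is $\mu\in(2,\Upsilon)$ with $t_i\le\tau(\mu)$ for all $i$. In particular, every $R_i$ is nonempty. Let $\kappa=\mu/(\mu-1)$, so that $\kappa<2<\mu$ and $1/\mu+1/\kappa=1$. For all real $y,z$,

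$$(y-z)^2\le\mu y^2+\kappa z^2\qquad\text{and}\qquad(y-z)^2\le2y^2+2z^2.\tag{2}$$

Call $i$ *light* if $w_i\le t_i+a_i/(\mu-1)$, and *heavy* otherwise.

*Step 1.* We show that every light $i$ satisfies

$$\kappa w_i+2(1-a_i)\le\mu(1-t_i).\tag{3}$$

Suppose that a light $i$ violates (3), and write $t,w,a$ for $t_i,w_i,a_i$. Substituting the upper bound on $w$ and rearranging gives

$$\frac{\mu^2}{\mu-1}\,t-(\mu-2)>\frac{(2\mu-1)(\mu-2)}{(\mu-1)^2}\,a.\tag{4}$$

Hence $t>t_-\triangleq(\mu-1)(\mu-2)/\mu^2$. If $\mu\le4$, this contradicts $t\le\tau(\mu)$.

So let $\mu>4$, in which case $t\le t_+\triangleq1-2/\mu$. By (4), the point $(t,a)$ lies in the triangle with vertices

$$(t_-,0),\qquad(t_+,0),\qquad\Big(t_+,\frac{\mu-1}{2\mu-1}\Big).$$

Put $p=\mu t-\kappa a$ and $q=\mu(1-t)-\kappa(1-a)$. Their sum is the positive constant $\kappa(\mu-2)$. Therefore

$$\Phi(t,a)\triangleq\frac{pq}{p+q}-t-\frac a{\mu-1}=p-\frac{p^2}{\kappa(\mu-2)}-t-\frac a{\mu-1}$$

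is a concave function of $(t,a)$. Direct substitution gives

$$\Phi(t,0)=(\mu-1)\,t\Big(1-\frac t{t_+}\Big),\qquad\Phi(t_+,a)=\frac a{\mu-1}\Big(\mu-3-\frac{\mu a}{\mu-2}\Big).$$

For $\mu>4$ and $a\le1/2$ we have $\mu a/(\mu-2)\le1\le\mu-3$. So $\Phi\ge0$ at the three vertices, and hence on the whole triangle. Since $i$ is light, $w\le pq/(p+q)$. It follows that for all $y,z$,

$$w(y-z)^2\le py^2+qz^2-\frac{(py+qz)^2}{p+q}\le py^2+qz^2.\tag{5}$$

Consider the functions $f$ equal to $y$ on $X_i$, to $z$ on $R_i$, and to a constant $f_j$ on each $S_j$ with $j\ne i$. They form a space of dimension $k+1$, because $t>0$. Apply (2) to each edge between clusters. On edges leaving $S_i$, put $\kappa$ at the endpoint in $S_i$ and $\mu$ at the other endpoint. On the remaining edges, put $2$ at both ends. Together with (5), this gives

$$\mathcal E(f)\le|S_i|\Big(w(y-z)^2+\kappa ay^2+\kappa(1-a)z^2\Big)+\mu\sum_{j\ne i}|S_j|f_j^2\le\mu\|f\|^2.$$

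This contradicts (1), and (3) is proved.

*Step 2.* Let $A'$ be the union of the $X_i$ with $i$ light. We have $\sum_iw_i|S_i|\le c(A)\le\sum_it_i|S_i|$, while every heavy $i$ has $w_i>t_i$. So not all indices with $t_i>0$ are heavy, and $A'\ne\emptyset$.

Let $T_i=R_i$ for light $i$, and $T_i=S_i$ for heavy $i$. Then $A',T_1,\dots,T_k$ partition $V$ into $k+1$ nonempty sets. Let $f$ equal $y$ on $A'$ and $f_i$ on $T_i$. Apply (2) to the edges between these sets as follows:

- between $T_i$ and $T_j$, put $2$ at both ends;
- between $A'$ and $V\setminus A$, put $\mu$ at the end in $A'$ and $\kappa$ at the other;
- between $A'$ and $A\setminus A'$, put $\kappa$ at the end in $A'$ and $\mu$ at the other.

For heavy $i$, the resulting coefficient of $f_i^2$ is at most $\mu\,c(S_i)\le\mu|T_i|$. For light $i$, it is at most $(\kappa w_i+2(1-a_i))|S_i|$, which is at most $\mu|T_i|$ by (3).

Every heavy $i$ satisfies $\mu w_i-\kappa a_i>\mu t_i$. So the coefficient of $y^2$ is at most

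$$\mu\Big(c(A)-\sum_{i\text{ heavy}}w_i|S_i|\Big)+\kappa\sum_{i\text{ heavy}}a_i|S_i|\ \le\ \mu|A|-\mu\sum_{i\text{ heavy}}|X_i|=\mu|A'|.$$

Thus $\mathcal E(f)\le\mu\|f\|^2$ on a space of dimension $k+1$, which again contradicts (1). □

When $\Upsilon>4$, the fraction in Lemma 9 is a strict majority, and the clusters of two partitions pair up.

**Lemma 10.** *If $\Upsilon>4$, then any two good partitions $\{S_i\}$ and $\{A_i\}$ can be indexed so that, for every $i$,*
$$|S_i\cap A_i|\ge(1-2/\Upsilon)\max\{|S_i|,|A_i|\}.$$

*Proof.* Write $\tau=1-2/\Upsilon>1/2$. By Lemma 9, each $A_j$ contains at least a $\tau$ fraction of some $S_i$. Two different sets $A_j$ cannot do so for the same $S_i$. Hence we can index the clusters so that $|S_i\cap A_i|\ge\tau|S_i|$. By symmetry, there is a permutation $\pi$ with $|S_i\cap A_{\pi(i)}|\ge\tau|A_{\pi(i)}|$.

In the matrix $(|S_i\cap A_j|)_{i,j}$, the diagonal entries are the strict maxima of their rows. The entries $(i,\pi(i))$ are the strict maxima of their columns. So both the identity and $\pi$ are the unique permutation with the largest sum of entries, and they coincide. □

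### 3.5 Analysis of the Flow Labelling

Throughout this subsection $\Upsilon\ge64$, and we use the notation of Algorithm 1. Call a set $X$ *thin* if $|X\cap C_j|\le\gamma|C_j|$ for all $j$. We first show that thin sets have large boundary.

**Lemma 11.** *Every thin set $X$ satisfies $c(X)\ge(\theta+2\sqrt\Upsilon)|X|$.*

*Proof.* Let $\Pi$ be the orthogonal projection onto the bottom $k$ eigenvectors of $\mathcal L_G$, and let $\Pi'$ be the one onto the span of the $\mathbf 1_{C_j}$. For $f$ in the latter span, the second inequality in (2) gives

$$\Upsilon\|(I-\Pi)f\|^2\le\mathcal E(f)\le2\|f\|^2.$$

The projections have equal rank, so $\|\Pi(I-\Pi')\|=\|(I-\Pi)\Pi'\|\le\sqrt{2/\Upsilon}$. Also,

$$\|\Pi'\mathbf 1_X\|^2=\sum_j|X\cap C_j|^2/|C_j|\le\gamma|X|.$$

Consequently $\|\Pi\mathbf 1_X\|^2\le(\sqrt\gamma+\sqrt{2/\Upsilon})^2|X|\le(2\gamma+4/\Upsilon)|X|$. Therefore

$$c(X)=\mathcal E(\mathbf 1_X)\ge\Upsilon\big(|X|-\|\Pi\mathbf 1_X\|^2\big)\ge(\Upsilon-4\sqrt\Upsilon-4)|X|\ge(\theta+2\sqrt\Upsilon)|X|.\qquad\square$$

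We can now charge the mislabelled nodes of a cluster to its boundary, using each boundary edge only once.

**Lemma 12.** *The flow in Algorithm 1 exists. Every good partition $\{S_i\}$ can be indexed so that, for each $i$, the expected number of nodes of $S_i$ without label $i$ is at most $c(S_i)/\theta\le|S_i|/\theta$.*

*Proof.* Every $X\subseteq Z$ is thin, so $c(X)\ge\theta|X|$. The flow therefore exists by the max-flow min-cut theorem.

Comparing $Z_j$ with the empty set in Step 2 of the algorithm gives $c(W_j)\le|C_j|+\theta|Z_j|$. Hence

$$c(Z_j)\le c(W_j)+c(C_j)\le2|C_j|+\theta|Z_j|.$$

Lemma 11 now yields $|Z_j|\le|C_j|/\sqrt\Upsilon=\gamma|C_j|/2$. Thus, for every $X\subseteq W_j$ with $|X|\le\gamma|C_j|/2$, the set $Z_j\cup X$ is also a candidate in the minimisation. The minimality of $Z_j$ gives $c(W_j\setminus X)\ge c(W_j)+\theta|X|$, that is,

$$\theta|X|+c(X,V\setminus W_j)\le c(X,W_j\setminus X).\tag{6}$$

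Match $\{S_i\}$ with $\{C_i\}$ by Lemma 10, and fix $i$. For $j\ne i$ let $X_j=S_i\cap W_j$. Then $|X_j|\le|C_j\setminus S_j|\le2|C_j|/\Upsilon\le\gamma|C_j|/2$, so (6) applies to $X_j$.

Let $F$ be the total flow that starts in $S_i\cap Z$ and ends outside $W_i$. The expected number of mislabelled nodes of $S_i$ is $\sum_{j\ne i}|X_j|+F/\theta$. Let $c_Z$ be the capacity of the edges of $\partial S_i$ that have an endpoint in $Z$. A path counted in $F$ either uses one of these edges, or stays in $S_i$ and ends with an edge from $Z$ to some $X_j$. Therefore

$$\begin{aligned}F+\theta\sum_{j\ne i}|X_j|&\le c_Z+\sum_{j\ne i}\big(c(X_j,V\setminus W_j)+\theta|X_j|\big)\\&\le c_Z+\sum_{j\ne i}c(X_j,W_j\setminus X_j)\ \le\ c(S_i).\end{aligned}$$

The last step holds because the edges between $X_j$ and $W_j\setminus X_j$ belong to $\partial S_i$ and have no endpoint in $Z$. □

### 3.6 Proof of the Main Results

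*Proof (of Theorem 1).* We apply Lemma 4 to the templates of Lemmas 5 and 7, with $\varepsilon$ sufficiently small.

**Gap below 2.** In the balanced template all clusters have mass $1$. The second partition divides $\{X_1,\dots,X_m\}$ into $m$ equal pieces. Letting $m\to\infty$ gives $\mathrm{ov}(\Upsilon,\beta)=0$ for $\Upsilon<2$ and $\beta>1$.

**Gap above 2.** Let $\{S_i\}$ and $\{A_j\}$ be optimal partitions with sizes within a factor $\beta$. Apply Lemma 9 to the set $S_i$ and the partition $\{A_j\}$. For some $j$,

$$|S_i\cap A_j|\ge\tau(\Upsilon)|A_j|\ge\frac{(\Upsilon-1)(\Upsilon-2)}{\Upsilon^2}\cdot\frac{|S_i|}\beta.$$

For the upper bound when $\Upsilon<5/2$, take the shattering template with $m=\lceil2\beta\rceil-1$. Its cluster masses differ by the factor $m/2<\beta$. Each cluster of $\mathcal A$ contains at most a $4/(5m)$ fraction of $S_0$. For $\beta\ge3$, this is strictly less than $1/(2\beta)$.

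**Gap above 4.** Lemma 10 gives $\mathrm{ov}(\Upsilon,\beta)\ge1-2/\Upsilon$. In the path template, cluster masses differ by the factor $(\mu+2)/(\mu-2)<3$. The second partition divides $\{H,X\}$ in the proportions $1-2/\mu$ and $2/\mu$. Letting $\mu$ decrease to $\Upsilon$ gives the matching upper bound. □

*Proof (of Theorem 2).* In the network of Lemma 8, however the assignment is chosen, some cluster has expected error at least $(1-\varepsilon)^2/(\Upsilon-1)$. Letting $\varepsilon\to0$ gives the lower bound. The upper bound follows from Lemma 12, since every optimal partition is good. □

*Proof (of Theorem 3).* Let $\Upsilon=\Upsilon_G(k)>4$, and match two optimal partitions by Lemma 10. If $|S_i|<\Upsilon/2-1$, then

$$|S_i\setminus A_i|\le\frac{2|S_i|}\Upsilon<1\qquad\text{and}\qquad|A_i\setminus S_i|\le\frac{2|A_i|}\Upsilon\le\frac{2|S_i|}{\Upsilon-2}<1.$$

So $A_i=S_i$.

For the second statement, let $d$ be a large multiple of $4$. Take two cliques $H,H'$ on $d+1$ nodes each. Remove a matching of $d/4$ edges from each clique, and join the $d$ endpoints to a new node $v$. The resulting network is $d$-regular.

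Its adjacency matrix differs from that of two cliques and an isolated node by a matrix of norm at most $\sqrt d+1$. Hence $\lambda_3\ge1-(\sqrt d+1)/d$. The partition $H,\ H'\cup\{v\}$ has maximum conductance $1/(2(d+1))$. It is therefore good for $\Upsilon=2(d+1)\lambda_3$, and

$$\Upsilon_G(2)\ge\Upsilon\ge(2-o(1))d.$$

By Lemma 10, the clusters of any optimal partition differ from $H$ and $H'$ in $O(1)$ nodes. They thus have at most $(1/2+o(1))\Upsilon_G(2)$ nodes. An automorphism that exchanges $H$ with $H'$ and fixes $v$ maps an optimal partition to another optimal partition, in which $v$ lies on the opposite side. □
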